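# Blind Lossy Compression of Pure-State Ensembles Has an Uncomputable Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lossy version of Schumacher's compression problem. A memoryless source emits pure states from a finite ensemble. The encoder receives the states but not their labels, no assistance is available, and the decoder must attain a prescribed average fidelity per letter. Atif, Sohail and Pradhan obtained a single-letter rate for lossy quantum source coding by replacing such local criteria with a global one based on a posterior reference map. We show that the local problem admits no computable answer. For every fixed rational fidelity strictly between zero and one, no algorithm approximates the optimal rate within any fixed number of qubits, when the ensemble and its dimension are the input. The optimal fidelity at any fixed positive rational rate is also uncomputable. These results follow from a coding theorem that writes the quantum capacity of a channel into the compression rate of an explicit ensemble, together with Xiao's theorem that quantum capacity is uncomputable. We also show that, when the complement of the posterior reference map is injective, every rate-optimal code for the global criterion leaves each reconstructed letter asymptotically independent of its source letter, on average over the block.

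## I. Introduction

Schumacher [2] showed that a memoryless source of pure quantum states can be compressed with vanishing error to its von Neumann entropy. For such sources, it does not matter whether the error is measured on the whole block or letter by letter [3]. The lossy problem asks for the rate when the average fidelity per letter need only reach a given value $F<1$.

Barnum [4] began the study of quantum rate-distortion and proposed a formula in terms of coherent information. Datta, Hsieh and Wilde [6] expressed the unassisted rate through the regularized entanglement of purification. Wilde *et al.* [7] extended this to general distortion observables, and singled out the search for a single-letter formula as an open problem. The average fidelity of an ensemble is one such observable [8], and a regularized formula for ensembles appears in [9].

Single-letter answers are known with free entanglement [6] and for classical reconstructions [10]. With free classical communication, a setting introduced in [5], they have recently been proved for maximally mixed sources under entanglement fidelity [11] and for qubit sources with qubit reconstructions [12]. The entanglement of purification is now known to be non-additive [13], [14]. That fact concerns one expression, and leaves open whether some other formula gives the unassisted rate.

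Atif, Sohail and Pradhan [1] approached the subject through the duality between source and channel coding. They asked why coherent information, which governs quantum channel coding, is missing from lossy quantum compression. They then changed the problem, requiring the block to be reproduced according to a memoryless *posterior reference map*. The optimal rate became a single-letter minimum of coherent information (see also [15]). For classical reconstructions, codes of this kind can also attain rate-distortion limits for suitable distortion functions [16]. In the fully quantum case, [1] notes that no local guarantee follows. This raises two questions. How much local fidelity do these codes deliver? Can any formula of comparable simplicity solve the local problem?

**Contributions of this work:** We answer the second question in the negative, already for Schumacher's original sources. From a channel $\mathcal N$ with rational Kraus operators and output dimension $d$, we construct a finite ensemble of pure states. Its blind, unassisted rate at a specified fidelity equals a known multiple of $\log d-Q(\mathcal N)$, up to one qubit, where $Q$ is the quantum capacity (Theorem 1). So coherent information does appear in the local problem, but as a regularized maximum, whereas [1] has a single-letter minimum.

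Xiao [17] recently proved that $Q$ is uncomputable. We deduce that the optimal rate is uncomputable at every fixed rational fidelity in $(0,1)$, and the optimal fidelity at every fixed positive rational rate (Theorem 2). The dimension of the ensemble is part of the input. In particular, the formula sought in [7] does not exist in any form that an algorithm can evaluate.

We answer the first question for posterior maps whose complementary channel is injective, which includes all maps with a full-rank Choi matrix. At the optimal rate, the codes of [1] then deliver no more local fidelity than sending nothing (Theorem 3).

The proof of Theorem 1 has two main parts. The first turns a channel into a source coding problem with an artificial distortion observable. The second realizes this observable as the ordinary fidelity of an ensemble. The obstacle there is that a signal serves both as the input and as the target. We separate these roles by placing them in two branches of a superposition, and attaching to the input branch a random label too long to transmit.

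Several ingredients are borrowed. Our flagged twirl is a variant of the channel extensions of Shor [23]. Obtaining an encoder from a covering state by Uhlmann's theorem follows [1] and [15, Lemma 24]. The letter-by-letter continuity argument follows Leung and Smith [24]. A different link between lossy compression and a dual channel, for classical sources, was found by Renes [18].

Section II collects notation and lemmas. Section III states the results, and Section IV gives examples. Sections V, VI and VII prove Theorems 1, 2 and 3. Section VIII concludes.

## II. Preliminaries and Notations

All spaces are finite-dimensional, and logarithms have base two. We use standard entropy inequalities and Uhlmann's theorem as in [22]. For a unit vector $|u\rangle$ we write $u=|u\rangle\langle u|$. The reference of a system $B$ is $B_R$, the maximally mixed state is $\pi_B$, and the maximally entangled state on $B_RB$ is $\Phi$. The binary entropy is $h_b$, and $\gamma(t)=(1+t)\log(1+t)-t\log t$.

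An object is *rational* if its entries lie in $\mathbb Q(i)$. A channel is rational if it is given by rational Kraus operators.

For a channel $\Lambda$ acting on $n$ letters of a source with state $\rho$, the $i$-th marginal channel is
$$\Lambda_i(X)=\operatorname{Tr}_{\neq i}\Lambda\big(\rho^{\otimes(i-1)}\otimes X\otimes\rho^{\otimes(n-i)}\big).$$

For a channel $\mathcal N$ with complement $\mathcal N^c$, let $I_c(\mathcal N,\theta)=S(\mathcal N(\theta))-S(\mathcal N^c(\theta))$. The quantum capacity is [19]
$$Q(\mathcal N)=\sup_n\frac1n\max_\theta I_c(\mathcal N^{\otimes n},\theta).\tag{1}$$
It satisfies $Q(\mathcal N^{\otimes k})=kQ(\mathcal N)$.

### A. Useful Lemmas

**Lemma 1** (Continuity [20]). *If $\frac12\|\omega^{XY}-\sigma^{XY}\|_1\le t$, then*
$$|S(X|Y)_\omega-S(X|Y)_\sigma|\le 2t\log\dim X+\gamma(t).$$

For $t>1$ the bound is trivial.

**Lemma 2** (Covering [21], [22, Ch. 17]). *Let $\{\tau_g\}$ be a finite family of states. Let $\bar\tau$ be its average and $\chi$ its Holevo information under the uniform distribution. For every $\eta>0$ and all large $N$, there are $K\le2^{N(\chi+\eta)}$ strings $g(1),\dots,g(K)$ of length $N$ such that*
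$$\Big\|\frac1K\sum_{j=1}^K\bigotimes_{l=1}^N\tau_{g_l(j)}-\bar\tau^{\otimes N}\Big\|_1\to0\quad\text{as }N\to\infty.$$

**Lemma 3** (Xiao [17, Theorem 1]). *No algorithm, given a finite-dimensional channel $\mathcal N$ with a positive definite rational Choi matrix, always outputs a rational number within $1$ of $Q(\mathcal N)$.*

Such a channel has computable rational Kraus operators. Gaussian elimination writes the Choi matrix as a combination of rational rank-one terms with positive rational coefficients, and each coefficient is a sum of four rational squares.

**Lemma 4.** *Let $V:C\to B_R\otimes E$ be a Stinespring isometry of a channel $\mathcal N:C\to B_R$, with $d=\dim B_R$ and $e=\dim E$. Define the concave increasing function*
$$\varphi(\delta)=2\sqrt{2\delta}\,\log(de)+2\gamma(\sqrt{2\delta}).$$
*Every state $\omega$ on $B_R^nE^n$ satisfies*
$$S(B_R^n)_\omega-S(E^n)_\omega\le nQ(\mathcal N)+n\varphi(\delta),\qquad \delta=1-\frac1n\sum_i\operatorname{Tr}[VV^\dagger\omega^{B_{R,i}E_i}].$$

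*Proof.* See Appendix A. ∎

**Lemma 5.** *Given a rational projector $\Pi$ on $B_R\otimes A$, one can compute a finite rational distribution $\{p_y\}$, rational unit vectors $|u_y\rangle\in B$ and $|v_y\rangle\in A$, and rational numbers $\alpha,\beta>0$ with the following properties. First, $\sum_yp_yu_y=\pi_B$. Second, for every channel $\mathcal K:B\to A$,*
$$s(\mathcal K):=\sum_yp_y\langle v_y|\mathcal K(u_y)|v_y\rangle=\alpha-\beta\big(1-\operatorname{Tr}[\Pi\,(\mathrm{id}\otimes\mathcal K)(\Phi)]\big).\tag{2}$$

*Proof.* See Appendix B. ∎

## III. Main Results

### A. Lossy Compression of Pure-State Ensembles

**Definition 1** (Ensemble Source Coding Setup). A setup is a finite ensemble $\mathsf E=\{p_x,|\psi_x\rangle\}$ of unit vectors in a Hilbert space $\mathcal H$. For $q\in(0,1]$, the *diluted* ensemble $\mathsf E_q$ emits a signal of $\mathsf E$ with probability $q$. Otherwise it emits a fixed vector $|\bot\rangle$ orthogonal to $\mathcal H$.

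**Definition 2** (Blind Compression Protocol). An $(n,\Theta)$ protocol is a channel $\Lambda=\mathcal D\circ\mathcal E$ on $\mathcal H^{\otimes n}$, where the encoding channel $\mathcal E$ outputs a system $M$ of dimension $\Theta$. Its rate is $\frac1n\log\Theta$, and its average fidelity is
$$\bar F(\Lambda)=\frac1n\sum_{i=1}^n\sum_xp_x\langle\psi_x|\Lambda_i(\psi_x)|\psi_x\rangle.$$

**Definition 3** (Achievability). A rate $R$ is achievable at fidelity $F$ if, for every $\eta>0$ and all large $n$, some $(n,\Theta)$ protocol has rate at most $R+\eta$ and average fidelity at least $F-\eta$. The infimum of these rates is $R_{\mathsf E}(F)$. We also set $F_{\mathsf E}(r)=\sup\{F\in[0,1]:R_{\mathsf E}(F)\le r\}$.

**Theorem 1** (Quantum Capacity as a Compression Rate). *There is an algorithm with the following property. Its input is a rational channel $\mathcal N$ of output dimension $d$ and a rational $f_0\in(0,1)$. Its output is a rational ensemble $\mathsf E$ of pure states and rational numbers $0<\zeta<f\le f_0$. With $\Gamma=\log d-Q(\mathcal N)$, these satisfy*
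$$q(\Gamma-1)\le R_{\mathsf E_q}(F)\le q\Gamma+h_b(q)\tag{3}$$
*for every $q\in(0,1]$ and every $F\in[F_-,F_+]$, where*
$$F_-=1-q+q(f-\zeta),\qquad F_+=1-q+qf.$$

*Proof.* The construction is in Section V-A, achievability in Section V-B, and the converse in Section V-C. ∎

**Theorem 2** (Uncomputability). *Let the input be a rational ensemble $\mathsf E$ of pure states, of arbitrary finite dimension.*

1. *Fix a rational $F\in(0,1)$ and any $c>0$. No algorithm always outputs a number within $c$ of $R_{\mathsf E}(F)$.*
2. *Fix a rational $r>0$. No algorithm, given also a rational $\eta>0$, always outputs a number within $\eta$ of $F_{\mathsf E}(r)$.*

*Proof.* See Section VI. ∎

**Remark 1** (Comparison with known formulas). At $F=1$, the rate is the entropy of the average state [2], [3]. With free entanglement, it is given by a finite-dimensional convex program [6], [7]. The same is true under the global criterion of [1]. For the unassisted local problem, Theorem 2 excludes every formula that can be evaluated to a given accuracy, including entropic optimizations over registers of computably bounded dimension. Since ensemble fidelity is a distortion observable [8], the general rate-distortion function of [7] is uncomputable too.

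**Remark 2** (Block length). No computable function of $\mathsf E$ bounds the block length needed to attain fidelity $F$ at rate $R_{\mathsf E}(F)+c$. Indeed, for given $n$ and $\Theta$, the existence of a protocol of fidelity $F$ is a decidable semialgebraic question. Such a bound would therefore contradict Theorem 2.

**Remark 3** (Scope). Our ensembles have very large dimension, and the interval $[F_-,F_+]$ is narrow and depends on the channel. We make no claim about fixed dimension, visible coding, or Barnum's entanglement fidelity criterion. Only Theorem 2 uses [17].

### B. Local Fidelity under the Global Criterion

We recall the setting of [1]. One is given a source $\rho^B$ and a posterior reference map $\mathcal N_W:A_R\to B_R$. An $(n,\Theta)$ protocol from $B^n$ to $A^n$, applied to the canonical purification of the source, produces a state $\omega^{B_R^nA^n}$. Its global error is
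$$\big\|\omega^{B_R^nA^n}-(\mathcal N_W^{\otimes n}\otimes\mathrm{id})(\Psi^{A_R^nA^n})\big\|_1,\tag{4}$$
where $\Psi$ is the canonical purification of $\omega^{A^n}$.

Suppose that $\mathcal S=\{\sigma:\mathcal N_W(\sigma)=\rho^{B_R}\}$ is non-empty. By [1, Theorem 1], the optimal rate for vanishing global error is $\max(I^*,0)$, where $I^*=\min_{\sigma\in\mathcal S}I_c(\mathcal N_W,\sigma)$.

**Theorem 3** (Local Independence of Optimal Codes). *Suppose that $\mathcal S$ is non-empty and that $\mathcal N_W^c$ is injective as a linear map. Consider any sequence of protocols whose global errors tend to zero and whose rates tend to $\max(I^*,0)$. Then*
$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n\big\|\omega^{B_{R,i}A_i}-\rho^{B_R}\otimes\omega^{A_i}\big\|_1=0.\tag{5}$$

*Proof.* See Section VII. ∎

**Remark 4** (The injectivity condition). If $\{K_a\}$ are Kraus operators of $\mathcal N_W$, the condition says that the products $K_b^\dagger K_a$ span all operators on $A_R$. This holds whenever the Choi matrix has full rank.

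## IV. Illustrative Examples

**Example 1** (Dephasing). Let $\mathcal N$ consist of $k$ copies of the qubit channel that applies $Z$ with rational probability $p$. Then $\log d=k$ and $Q(\mathcal N)=k(1-h_b(p))$. Theorem 1 with $q=1$ gives an ensemble whose rate at fidelity $f$ lies between $kh_b(p)-1$ and $kh_b(p)$.

**Example 2** (Depolarizing Posterior Map). Take the maximally mixed qubit and the depolarizing posterior map with parameter $p\in(0,1)$, as in [1, Example 2]. The optimal rate $R$ for the global criterion tends to one as $p\to0$. The Choi matrix has full rank, so Theorem 3 applies for every $p$. Hence the average entanglement fidelity of every rate-optimal sequence of codes tends to $1/4$. In comparison, transmitting a fraction $R$ of the qubits and discarding the rest gives $(1+3R)/4$.

## V. Proof of Theorem 1

### A. Overview and Construction

We pass through three problems: an auxiliary problem with a projective distortion observable, the ensemble $\mathsf E$, and its dilution. Steps 1, 2 and 3 of each half of the proof treat these in order.

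*1) The auxiliary problem.* Identify the output of $\mathcal N$ with the reference $B_R$ of a $d$-dimensional system $B$. Let $V:C\to B_R\otimes E$ be the rational Stinespring isometry formed from the Kraus operators.

Let $\{U_g\}$ consist of all products of a cyclic shift and a diagonal sign matrix on $B_R$. Conjugation by a uniformly random $U_g$ maps every state to $\pi_{B_R}$. Let $G$ be a register with orthonormal basis $\{|g\rangle\}$. Put $A=E\otimes G$ and
$$\Pi=\sum_gU_gVV^\dagger U_g^\dagger\otimes|g\rangle\langle g|^G .$$
This is a rational projector on $B_R\otimes A$.

An *auxiliary $(n,\Theta)$ protocol* is a channel $\Lambda:B^n\to A^n$ that factors through a system of dimension $\Theta$. Its source is $\pi_B$, and its distortion is
$$\delta(\Lambda)=1-\frac1n\sum_i\operatorname{Tr}[\Pi\,(\mathrm{id}\otimes\Lambda_i)(\Phi)].$$
Apply Lemma 5 to $\Pi$. By (2),
$$\frac1n\sum_is(\Lambda_i)=\alpha-\beta\,\delta(\Lambda).\tag{6}$$

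*2) The ensemble.* Choose $\epsilon\in(0,1)$ such that $\sqrt\epsilon$ and $\sqrt{1-\epsilon}$ are rational and
$$\epsilon<\alpha/3,\qquad \epsilon\alpha<f_0,\qquad \varphi(7\epsilon/\beta)<1.\tag{7}$$
Such an $\epsilon$ is found by trying $\sqrt\epsilon=2N/(N^2+1)$ for $N=2,3,\dots$. Choose an integer $J$ with
$$\log J\ge(\log d+2)/\epsilon^3.\tag{8}$$

On $\mathcal H=(B\otimes\mathbb C^J)\oplus A$, let $\mathsf E$ consist of the vectors
$$|\psi_{y,j,\pm}\rangle=\sqrt{1-\epsilon}\,|u_y\rangle|j\rangle\pm\sqrt\epsilon\,|v_y\rangle,\qquad j=1,\dots,J,\tag{9}$$
with probabilities $p_y/(2J)$. Averaging over the label $j$ and the sign gives
$$\bar\psi_y=\big((1-\epsilon)\,u_y\otimes\pi_J\big)\oplus\epsilon\,v_y.\tag{10}$$
The source state is therefore
$$\rho=\big((1-\epsilon)\,\pi_B\otimes\pi_J\big)\oplus\epsilon\,\bar v,\qquad \bar v=\sum_yp_yv_y.$$

Finally, set $f=\epsilon(\alpha-2\epsilon)$ and $\zeta=\epsilon^2/2$. By (7), we have $0<\zeta<f\le f_0$. All these objects are rational and computable from the input.

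### B. Proof of Achievability

**Step 1: The auxiliary problem.** Fix $\eta>0$. We construct auxiliary protocols of rate at most $\Gamma+3\eta$ with arbitrarily small distortion.

By (1), there are $m$ and a state $\theta$ on $C^m$ with $I_c(\mathcal N^{\otimes m},\theta)\ge m(Q(\mathcal N)-\eta)$. Let $\nu=V^{\otimes m}\theta V^{\dagger\otimes m}$, with marginals $\tau$ on $B_R^m$ and $\sigma$ on $E^m$.

The conjugates of $\tau$ by products of $m$ of the unitaries $U_g$ have average $\pi_{B_R}^{\otimes m}$ and Holevo information $m\log d-S(\tau)$. Put $n=mN$. Lemma 2 gives strings $g(1),\dots,g(K)$ of length $n$, with
$$\log K\le N(m\log d-S(\tau)+\eta),$$
such that the $B_R^n$ marginal of
$$\Omega=\frac1K\sum_{l=1}^KU_{g(l)}\,\nu^{\otimes N}\,U_{g(l)}^\dagger\otimes|g(l)\rangle\langle g(l)|^{G^n}$$
is within $o(1)$ of $\pi_{B_R}^{\otimes n}$ in trace norm. The state $\Omega$ is supported in the range of $\Pi^{\otimes n}$.

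Let $M\subseteq A^n$ be the tensor product of the $\eta$-typical subspace of $\sigma^{\otimes N}$ with the span of the vectors $|g(l)\rangle$. Then
$$\log\dim M\le N(m\log d-S(\tau)+S(\sigma)+2\eta)\le n(\Gamma+3\eta).$$

Projecting $\Omega$ onto $B_R^n\otimes M$ and normalizing changes it by $o(1)$ in trace norm. By Uhlmann's theorem, a further change of $o(1)$ yields a state $\Omega'$ on $B_R^n\otimes M$ whose first marginal is exactly $\pi_{B_R}^{\otimes n}$. Thus $\Omega'$ is the Choi state of a channel from $B^n$ to $M$.

Take this channel as the encoder, and the inclusion of $M$ in $A^n$ as the decoder. The protocol produces $\Omega'$, so its distortion tends to zero as $N\to\infty$.

**Step 2: The ensemble.** Take an auxiliary protocol $\Lambda$ from Step 1 with $\delta(\Lambda)\le\epsilon/\beta$.

Let $\mathcal P:\mathcal H\to B$ be the channel that measures which summand of $\mathcal H$ is occupied. On the first summand it discards $\mathbb C^J$, and on the second it outputs $\pi_B$. Then
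$$\mathcal P(\rho)=\pi_B,\qquad \mathcal P(\psi_{y,j,\pm})=(1-\epsilon)u_y+\epsilon\pi_B.$$

Use $\Lambda\circ\mathcal P^{\otimes n}$ as a protocol for $\mathsf E$, placing each output in the summand $A$. By (9), (6) and $s(\Lambda_i)\le1$, its fidelity satisfies
$$\bar F\ge\epsilon(1-\epsilon)\frac1n\sum_is(\Lambda_i)\ge\epsilon\big(\alpha-\beta\delta(\Lambda)-\epsilon\big)\ge f.$$
We have obtained an $(n_0,\Theta_0)$ protocol for $\mathsf E$ with fidelity at least $f$ and rate at most $\Gamma+3\eta$.

**Step 3: Dilution.** Given $n$ letters of $\mathsf E_q$, the encoder measures whether each equals $|\bot\rangle$. This does not disturb the signals. Let $T$ be the set of remaining positions.

The encoder describes $T$ with $n(h_b(q)+\eta)$ bits, and the description fails with probability $o(1)$. It splits $T$ into blocks of length $n_0$ and applies the protocol of Step 2 to as many complete blocks as possible, up to $\lfloor qn/n_0\rfloor$. By the law of large numbers, the expected number of positions of $T$ left uncoded is $o(n)$. The decoder outputs $|\bot\rangle$ at every position outside the coded blocks.

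The fidelity is at least $1-q+qf-o(1)$. The rate is at most $h_b(q)+\eta+q(\Gamma+3\eta)+o(1)$. Letting $\eta\to0$ proves the upper bound in (3) for all $F\le F_+$. ∎

### C. Proof of Converse

**Step 1: The auxiliary problem.** We claim that every auxiliary $(n,\Theta)$ protocol satisfies
$$\frac1n\log\Theta\ge\Gamma-\varphi(\delta(\Lambda)).\tag{11}$$

Dilate the encoder and decoder to isometries with environments $E'$ and $E''$, and apply them to $\Phi^{\otimes n}$. After encoding, the state on $B_R^nE'M$ is pure. Hence
$$S(E'|B_R^n)=S(M)-n\log d\le\log\Theta-n\log d.$$

After decoding, the state on $B_R^nE'E^nG^nE''$ is pure. Measure $G^n$ in its standard basis and $E''$ in any orthonormal basis. Write $z$ for the joint outcome and $P(z)$ for its probability. Each conditional state on $B_R^nE'E^n$ is pure, and the average state on $B_R^nE'$ is unchanged. Concavity of conditional entropy gives
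$$S(E'|B_R^n)\ge\sum_zP(z)\,S(E'|B_R^n)_z=\sum_zP(z)\big[S(E^n)_z-S(B_R^n)_z\big].$$

The outcome $z$ includes a string $g^n$. Conjugate the conditional state by $U_{g^n}^\dagger$, which preserves both entropies. Let $\delta_z$ be the parameter of Lemma 4 for the resulting state on $B_R^nE^n$. Since $\Pi$ is block diagonal in $g$, we have $\sum_zP(z)\delta_z=\delta(\Lambda)$.

Lemma 4 and the concavity of $\varphi$ now give
$$\log\Theta-n\log d\ge-nQ(\mathcal N)-n\varphi(\delta(\Lambda)),$$
which is (11).

**Step 2: The ensemble.** We claim that every $(n,\Theta)$ protocol $\Lambda$ for $\mathsf E$ satisfies
$$\bar F(\Lambda)\ge f-\epsilon^2\quad\Longrightarrow\quad\frac1n\log\Theta\ge\Gamma-1.\tag{12}$$
Since $\Gamma\le\log d$, we may assume $\frac1n\log\Theta\le\log d+1$.

Choose a position $i$ uniformly and a signal $(y,j,\pm)$ according to $\mathsf E$. Let $\xi=\Lambda_i(\psi_{y,j,\pm})$, and define
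$$P_J=\mathbb E\,\langle u_y,j|\xi|u_y,j\rangle,\qquad P_A=\mathbb E\,\langle v_y|\xi|v_y\rangle.$$
We have $\bar F=\mathbb E\,\|\xi^{1/2}|\psi_{y,j,\pm}\rangle\|^2$. Minkowski's inequality and (9) therefore give
$$\sqrt{\bar F}\le\sqrt{P_J}+\sqrt{\epsilon P_A}.\tag{13}$$
This bound allows for arbitrary coherence between the two summands of the output.

We first bound $P_J$. Measure each output letter with the projectors $I_B\otimes|j\rangle\langle j|$, assigning the summand $A$ to an arbitrary label. Call the outcomes $\hat j_i$. Then $P_J\le\frac1n\sum_i\Pr[\hat j_i=j_i]$.

The source labels $j_i$ are independent and uniform. The Holevo bound and Fano's inequality give
$$\log\Theta\ge I(j^n;\hat j^n)\ge\sum_iI(j_i;\hat j_i)\ge n(P_J\log J-1).$$
By (8), $P_J\le\epsilon^3$. Substituting in (13) and using $P_A\le1$, we obtain
$$\bar F/\epsilon\le(\sqrt{P_A}+\epsilon)^2\le P_A+3\epsilon.\tag{14}$$

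Next we convert $\Lambda$ into an auxiliary protocol. Define the channel $\mathcal P_{\rm in}:B\to\mathcal H$ by
$$\mathcal P_{\rm in}(X)=\big((1-\epsilon)X\otimes\pi_J\big)\oplus\epsilon\operatorname{Tr}[X]\,\bar v.$$
Let $\mathcal P_{\rm out}:\mathcal H\to A$ measure the summand, keep the state if it lies in $A$, and otherwise output a fixed state. Then
$$\Lambda'=\mathcal P_{\rm out}^{\otimes n}\circ\Lambda\circ\mathcal P_{\rm in}^{\otimes n}$$
is an auxiliary $(n,\Theta)$ protocol. Because $\mathcal P_{\rm in}(\pi_B)=\rho$ exactly, its marginal channels are $\Lambda_i'=\mathcal P_{\rm out}\circ\Lambda_i\circ\mathcal P_{\rm in}$.

By (10) and positivity,
$$
\begin{aligned}
P_A&=\frac1n\sum_{i,y}p_y\langle v_y|\Lambda_i(\bar\psi_y)|v_y\rangle\\
&\le\frac{1-\epsilon}n\sum_{i,y}p_y\langle v_y|\Lambda_i(u_y\otimes\pi_J)|v_y\rangle+\epsilon\\
&\le\frac1n\sum_is(\Lambda_i')+\epsilon.
\end{aligned}
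$$
Combining this with (6) and (14) gives
$$\bar F/\epsilon\le\alpha-\beta\delta(\Lambda')+4\epsilon.$$

The hypothesis of (12) says that $\bar F/\epsilon\ge\alpha-3\epsilon$. Hence $\delta(\Lambda')\le7\epsilon/\beta$, and (11) and (7) yield (12). None of these estimates depends on $n$.

**Step 3: Dilution.** Let $R$ be achievable for $\mathsf E_q$ at a fidelity $F\ge F_-$. For $0<\eta<q\zeta/2$, take an $(n,\Theta)$ protocol with rate at most $R+\eta$ and fidelity at least $F_--\eta$. Let $T$ be the random set of positions not carrying $|\bot\rangle$, and let $P(T)$ be its distribution.

Each non-empty $T$ defines a $(|T|,\Theta)$ protocol for $\mathsf E$. Its encoder inserts $|\bot\rangle$ outside $T$. Its decoder discards those positions, and replaces any $|\bot\rangle$ component of the remaining outputs by a fixed state of $\mathcal H$.

Let $t_T$ be the sum of the letter fidelities of this protocol, with $t_\emptyset=0$. Positions outside $T$ contribute at most $n(1-q)$ to the original expected sum of fidelities. Therefore
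$$\sum_TP(T)\,t_T\ge n\big(q(f-\zeta)-\eta\big),\qquad\sum_TP(T)\,|T|=qn.$$

Concatenate $\lfloor NP(T)\rfloor$ copies of the protocol for each non-empty $T$, and let $N\to\infty$. The limiting fidelity is at least $f-\zeta-\eta/q>f-\epsilon^2$. The limiting rate is at most $(\log\Theta)/(qn)$. By (12), $R+\eta\ge q(\Gamma-1)$. Letting $\eta\to0$ completes the proof. ∎

## VI. Proof of Theorem 2

In each part, we use the supposed algorithm to approximate $Q(\mathcal N)$ within one qubit for every rational channel $\mathcal N$. This contradicts Lemma 3. It suffices to approximate $\Gamma=\log d-Q(\mathcal N)$ within $3/4$, since $\log d$ is computable. Note that $0\le\Gamma\le\log d$, and that replacing $\mathcal N$ by $\mathcal N^{\otimes k}$ replaces $\Gamma$ by $k\Gamma$.

**Part 1.** Choose an integer $k\ge2(c+1)/(1-F)$. Apply Theorem 1 to $\mathcal N^{\otimes k}$ with $f_0=F$, and set
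$$q=\frac{1-F}{1-f}\in[1-F,1].$$
Then $\mathsf E_q$ is rational and $F_+=F$. By (3), $|R_{\mathsf E_q}(F)-qk\Gamma|\le1$. An estimate of $R_{\mathsf E_q}(F)$ within $c$ therefore determines $\Gamma$ within $(c+1)/(qk)\le1/2$.

**Part 2.** For a rational $x>0$, we construct a test that answers "small" if $\Gamma\le x-\frac14$ and "large" if $\Gamma\ge x+\frac14$.

Choose $k$ so large that $q=r/(kx)$ satisfies $q\le1$ and $q+h_b(q)<r/(4x)$. Apply Theorem 1 to $\mathcal N^{\otimes k}$ with $f_0=1/2$.

If $\Gamma\le x-\frac14$, then (3) gives
$$R_{\mathsf E_q}(F_+)\le r-\frac r{4x}+h_b(q)<r,$$
so $F_{\mathsf E_q}(r)\ge F_+$. If $\Gamma\ge x+\frac14$, then
$$R_{\mathsf E_q}(F_-)\ge r+\frac r{4x}-q>r,$$
so $F_{\mathsf E_q}(r)\le F_-$ by monotonicity of the rate in the fidelity.

The test estimates $F_{\mathsf E_q}(r)$ within $q\zeta/3$. It answers "small" exactly when the estimate exceeds $(F_-+F_+)/2$.

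Run the test for $x=\frac12,1,\frac32,\dots$ until the first answer "small". This terminates because $\Gamma\le\log d$. At the final value of $x$ we have $\Gamma<x+\frac14$. We also have $\Gamma>x-\frac34$, either from the preceding answer or, when $x=\frac12$, from $\Gamma\ge0$. Thus $|\Gamma-x|\le3/4$. ∎

## VII. Proof of Theorem 3

By data processing,
$$2\log\Theta\ge I(B_R^n;M)\ge I(B_R^n;A^n)_\omega.\tag{15}$$

Suppose first that $I^*\le0$, so that $\log\Theta=o(n)$. The references are independent, and hence $I(B_R^n;A^n)_\omega\ge\sum_iI(B_{R,i};A_i)_\omega$. Pinsker's inequality gives (5).

Now suppose that $I^*>0$. Let $W:A_R\to B_R\otimes E$ be a Stinespring isometry of $\mathcal N_W$. Let $\upsilon$ be the pure state on $B_R^nE^nA^n$ obtained by applying $W^{\otimes n}$ to $\Psi$.

**Step 1: A converse with a remainder term.** In the state $\upsilon$, purity and strong subadditivity give
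$$
\begin{aligned}
I(B_R^n;A^n)&=2S(B_R^n)-S(E^n)-S(E^n|A^n)\\
&\ge2S(B_R^n)-\sum_i\big[S(E_i)+S(E_i|A_i)\big]\\
&=2S(B_R^n)-2\sum_iS(E_i)+\sum_iI(E_i;A_i).
\end{aligned}
$$
The error (4) tends to zero. By Lemma 1,
$$I(B_R^n;A^n)_\upsilon=I(B_R^n;A^n)_\omega+o(n),\qquad S(B_R^n)_\upsilon=nS(\rho^B)+o(n).$$

Let $\bar\sigma_n=\frac1n\sum_i\Psi^{A_{R,i}}$. Concavity gives $\sum_iS(E_i)\le nS(\mathcal N_W^c(\bar\sigma_n))$. By (4), $\mathcal N_W(\bar\sigma_n)\to\rho^{B_R}$, so every limit point of $\bar\sigma_n$ lies in $\mathcal S$. Compactness and continuity imply
$$S(\rho^B)-S(\mathcal N_W^c(\bar\sigma_n))\ge I^*-o(1).$$
Together with (15), these estimates yield
$$\frac1n\log\Theta\ge I^*+\frac1{2n}\sum_iI(E_i;A_i)_\upsilon-o(1).\tag{16}$$

**Step 2: Injectivity.** The rate tends to $I^*$, so the remainder in (16) tends to zero. Put
$$X_i=\Psi^{A_{R,i}A_i}-\Psi^{A_{R,i}}\otimes\Psi^{A_i}.$$
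Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\frac1n\sum_i\|(\mathcal N_W^c\otimes\mathrm{id})(X_i)\|_1\to0.$$

The map $\mathcal N_W^c\otimes\mathrm{id}$ is injective on a fixed finite-dimensional space, so it has a bounded left inverse. Hence $\frac1n\sum_i\|X_i\|_1\to0$. Applying $\mathcal N_W\otimes\mathrm{id}$ gives
$$\frac1n\sum_i\|\upsilon^{B_{R,i}A_i}-\upsilon^{B_{R,i}}\otimes\upsilon^{A_i}\|_1\to0.$$
By (4), the marginals of $\upsilon$ and $\omega$ on $B_{R,i}A_i$ differ by $o(1)$, uniformly in $i$. This proves (5). ∎

## VIII. Conclusion

The blind, unassisted rate of a finite pure-state ensemble is an entropy at perfect fidelity. At every fixed rational fidelity strictly between zero and one, it cannot be computed from the ensemble, even within a constant number of qubits. The reason is that these rates contain the quantum capacities of all rational channels.

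This also clarifies the role of the posterior reference map. Some change to the unassisted local problem, such as the one made in [1], is necessary for a general computable formula. When the complementary channel is injective, the optimal codes for the changed problem retain no letterwise correlation with the source.

It remains open whether uncomputability occurs in a fixed dimension, for visible coding of pure states, or under the entanglement fidelity criterion.

## Appendix

### A. Proof of Lemma 4

Let $P=VV^\dagger$, and fix a state $w$ supported in its range. Define the channel
$$\mathcal T(X)=PXP+\operatorname{Tr}[(I-P)X]\,w.$$
Let $\omega_i$ be obtained from $\omega$ by applying $\mathcal T$ to the first $i$ letters. Put $\delta_i=1-\operatorname{Tr}[P\omega^{B_{R,i}E_i}]$.

The $i$-th marginal of $\omega_{i-1}$ equals that of $\omega$. If $|\phi\rangle$ purifies $\omega_{i-1}$, then its squared fidelity with its image under $\mathcal T$ on letter $i$ is at least $\langle\phi|P_i|\phi\rangle^2=(1-\delta_i)^2$. Thus
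$$\tfrac12\|\omega_i-\omega_{i-1}\|_1\le\sqrt{2\delta_i}.$$

The states $\omega_i$ and $\omega_{i-1}$ have the same joint marginal on all letters other than $i$. The change in $S(B_R^n)$ therefore equals the change in the entropy of $B_{R,i}$ conditioned on the other references. The analogous statement holds for $S(E^n)$. By Lemma 1, the difference $S(B_R^n)-S(E^n)$ changes by at most $\varphi(\delta_i)$ at step $i$.

The final state $\omega_n$ is supported in the range of $V^{\otimes n}$. Its entropy difference is thus a coherent information of $\mathcal N^{\otimes n}$, and is at most $nQ(\mathcal N)$ by (1). Finally, $\sum_i\varphi(\delta_i)\le n\varphi(\delta)$ by concavity. ∎

### B. Proof of Lemma 5

In a space with basis $\{|b\rangle\}$, consider the basis vectors together with
$$\tfrac15\big(3|b\rangle+4z|b'\rangle\big),\qquad b\ne b',\quad z\in\{1,-1,i,-i\}.$$
These unit vectors are rational. Their projectors span the Hermitian operators, and their uniform average is maximally mixed.

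Let $\{|u_j\rangle\}_{j=1}^{N_B}$ and $\{|v_l\rangle\}_{l=1}^{N_A}$ be these families in $B$ and $A$. Put $d=\dim B$ and $a=\dim A$. By linear algebra over $\mathbb Q$, compute rational coefficients $c_{jl}$ with
$$\Pi-(\operatorname{Tr}_A\Pi)\otimes\pi_A=\sum_{j,l}c_{jl}\,u_j^T\otimes v_l.$$
The partial trace of the left side over $A$ vanishes, so $\sum_{j,l}c_{jl}u_j=0$.

Choose a rational $\kappa>0$ so small that
$$p_{jl}=\frac1{N_BN_A}+\kappa c_{jl}\ge0\quad\text{for all }j,l.$$
Then $\sum_{j,l}p_{jl}u_j=\pi_B$, and in particular the $p_{jl}$ sum to one. Take $y=(j,l)$.

For $\omega=(\mathrm{id}\otimes\mathcal K)(\Phi)$, we have $\langle v|\mathcal K(u)|v\rangle=d\operatorname{Tr}[\omega(u^T\otimes v)]$ and $\omega^{B_R}=\pi_{B_R}$. Therefore
$$s(\mathcal K)=\frac1a+\kappa d\Big(\operatorname{Tr}[\Pi\omega]-\frac{\operatorname{Tr}\Pi}{da}\Big).$$
This is (2) with $\beta=\kappa d$ and $\alpha=\frac1a+\kappa\big(d-\frac{\operatorname{Tr}\Pi}a\big)\ge\frac1a$. ∎
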